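\documentclass{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\tf}{\tilde f}
\newcommand{\fstar}{f_\star}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\dimE}{\dim_{\mathrm{E}}}

\title{\textbf{Parallelizing Contextual Bandits: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that runs many experiments at once must choose them without seeing one another's outcomes. Chan, Pacchiano, Tripuraneni, Song, Bartlett and Jordan showed that, for reward classes of bounded eluder dimension, this handicap adds only a burn-in term to the regret of optimistic algorithms. We give a short, self-contained proof of their theorem with explicit constants. Truncating squared errors removes the batches from the combinatorics, after which one averaging step replaces both their matching argument and the two-sided dependence count of earlier work. On the statistical side, one exponential supermartingale controls the noise and the discretization error together. Finally, we show that one numerical constant in the published confidence radius must be raised when the model is misspecified, and that doubling it suffices.
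\end{abstract}

\section{Introduction}

In many design problems a measurement is slow, but many measurements can be started together. A laboratory can assay a whole plate of candidates in the time needed for one. What it gives up is adaptivity, since no candidate on the plate is chosen in light of the others' results.

\citet{chan} quantified this loss for contextual bandits in which $P$ processors act simultaneously for $T$ rounds. Their main theorem (Theorem~1 there) concerns a reward class bounded by $B$, with eluder dimension $\deff$. It states that two parallel upper confidence bound (UCB) algorithms, run with squared confidence radius $\beta$, have regret
\[
O\big(BP\deff+\sqrt{\deff\,\beta\,TP}\big).
\]
The second term is the usual guarantee for $TP$ sequential queries. The proof grows many independent sequences at once, one batch at a time, by means of Hall's marriage theorem.

How much of the analysis needs to know about the batches? We show that a single inequality does. When counting errors larger than $s$, one may truncate every squared error at $s^2$. The at most $P-1$ pending queries then contribute at most $(P-1)s^2$, and this term becomes the burn-in. Our contributions are as follows.
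\begin{itemize}
\item We prove the theorem for both algorithms, with arbitrary contexts, infinite classes and misspecified rewards. Its combinatorial content is one rule: give each action the color on which its truncated error is smallest.
\item We validate the confidence sets without a discretization lemma or a second event bounding the noise. The only outside results in the whole proof are the inequalities of H\"older and Ville.
\item We correct a constant. For well-specified models we obtain the theorem with exactly the published radius. For misspecified models we replace its leading factor $8R^2$ by $16R^2$, and we show that the statement with $8R^2$ is false.
\end{itemize}

\subsection{Related Work}

The eluder dimension, the least-squares confidence sets, and the idea of splitting the actions into independent sequences are due to \citet{rv13,rv14}. We keep all three. They count large confidence widths by comparing two estimates. An action of large width depends on few disjoint subsequences of the past, while every long sequence contains an action that depends on many.

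The closest earlier work, and the simplest earlier route to the theorem that we know, is the episodic analysis of \citet[Lemma~1 and Proposition~6]{ovr}. With episodes read as batches, it already bounds the number of widths above $s$ by $(4\beta/s^2+P)\dimE(\cF,s)$, and it uses no matching. It runs the two-sided comparison and then discounts the subsequences that meet the current episode. Versions of that argument appear in \citet[Lemma~19]{ren}, \citet[Lemma~A.2]{levy} and \citet[Lemma~H.5]{widmer}. We claim no novelty for the counting bound itself. Table~\ref{tab} lists the steps that our proof removes.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{.12\linewidth}p{.50\linewidth}p{.29\linewidth}@{}}
\toprule
Step & \citet{ovr}; \citet{chan} & This paper\\
\midrule
Counting & Upper and lower bounds on the number of subsequences on which an action depends & The least of $K$ numbers is at most their mean\\
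Batches & Discounting subsequences (Osband and Van Roy), or Hall's theorem (Chan et al.) & Absent from the counting lemma\\
Summation & Introduce widths, sort them, invert the count, sum a series & Integrate the count of large regrets\\
Confidence & Martingale bound, then a discretization lemma with its own failure event & One supermartingale per point of the cover\\
\bottomrule
\end{tabular}
\caption{Comparison with the earlier proofs.}\label{tab}
\end{table}

Several of our devices have precedents. Greedy coloring is classical. In sequential problems, a first-fit allocation of actions to buckets is used by \citet[Lemma~G.3]{he}, following \citet{zhong}. Integrating a count over scales is standard; see, for example, \citet[Appendix~E.4]{tran}. Measuring errors from one fixed function appears in \citet{fr}. Our confidence bound starts from the textbook basic inequality for least squares. The two steps that we have not seen in this literature are the use of truncation to absorb the pending queries, and the inclusion of the discretization error in the supermartingale.

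\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\tilde O$ suppresses logarithmic factors. In round $t\in[T]$, processor $p\in[P]$ is shown a set $\cX_{t,p}$ of actions, which may depend on the past, and selects $\x_{t,p}\in\cX_{t,p}$. The rewards
\[
r_{t,p}=\fstar(\x_{t,p})+\xi_{t,p}
\]
are revealed once all $P$ selections have been made. With $\x^\star_{t,p}$ a maximizer of $\fstar$ over $\cX_{t,p}$, the \textbf{parallel regret} is
\[
\cR(T,P)=\sum_{t=1}^T\sum_{p=1}^P\big(\fstar(\x^\star_{t,p})-\fstar(\x_{t,p})\big).
\]
We also index the query $(t,p)$ by the single number $i=(t-1)P+p$, and write $\x_i,\x_i^\star,r_i,\xi_i$. The learner knows a function class $\cF$ and constants $R,B>0$ and $\epsilon\ge0$ for which the following hold.

\begin{assumption}[Subgaussian Noise]\label{a:noise}
For every $i$ and every $a\in\mathbb R$,
\[
\mE[e^{a\xi_i}\mid \x_1,\dots,\x_i,\xi_1,\dots,\xi_{i-1}]\le e^{R^2a^2/2}.
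\]
\end{assumption}

\begin{assumption}[Bounded Functions]\label{a:fun}
Every $f\in\cF$ satisfies $|f|\le B$ on all actions, and the best approximant $\tf\in\cF$ of $\fstar$ satisfies $\|\tf-\fstar\|_\infty\le\epsilon$.
\end{assumption}

Assumption~\ref{a:noise} includes the i.i.d.\ $R$-subgaussian noise of \citet{chan}. Like them, we take the maximizing actions and least-squares minimizers to exist. We use the inequality of \citet{ville} in this form: a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_m M_m\ge y)\le1/y$ for all $y>0$.

\section{Parallelizing Contextual Bandits by Truncation}

Let $\hat f_t$ minimize $\sum_{j\le(t-1)P}(f(\x_j)-r_j)^2$ over $f\in\cF$. Define the empirical seminorms and confidence sets
\[
\|g\|_{t,p}^2=\sum_{j<(t-1)P+p}g(\x_j)^2,
\qquad
\cF_{t,p}=\{f\in\cF:\|f-\hat f_t\|_{t,p}^2\le\beta_{t,p}\}.
\]
Thus $\|\cdot\|_{t,1}$ involves only completed rounds, while $\|\cdot\|_{t,p}$ also involves the $p-1$ pending actions. Algorithm~\ref{alg} displays the two procedures of \citet{chan}.

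\begin{algorithm}[ht]
\caption{Parallel UCB and Parallel Lazy UCB}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1:T$}
\FOR{$p=1:P$}
\STATE Let $\cC_{t,p}=\cF_{t,1}$ for Parallel UCB, and $\cC_{t,p}=\cF_{t,p}$ for Parallel Lazy UCB.
\STATE Choose $\x_{t,p}\in\arg\max_{\x\in\cX_{t,p}}\sup_{f\in\cC_{t,p}}f(\x)$.
\ENDFOR
\STATE Observe $r_{t,1},\dots,r_{t,P}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Eluder Dimension; \citealp{rv13}]
An action $\x$ is \emph{$s$-independent} of $\x_1,\dots,\x_k$ if some $\phi\in\cF-\cF=\{f-f':f,f'\in\cF\}$ has $\sum_{j\le k}\phi(\x_j)^2\le s^2$ and $|\phi(\x)|>s$. The \emph{eluder dimension} $\dimE(\cF,\alpha)$ is the greatest length of a sequence in which, for some $s\ge\alpha$, each action is $s$-independent of those before it.
\end{definition}

Fix $\delta\in(0,1)$. Put $\alpha=B/(TP)$, and let $N$ be the $\alpha$-covering number of $\cF$ in the sup-norm. Set
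\begin{align}
\eta_t&=(t-1)P\Big(6B+R\sqrt{8\log(4(tP)^2/\delta)}\Big),\notag\\
\beta_{t,p}&=8\kappa R^2\log(N/\delta)+2\alpha\eta_t+4(p-1)B^2+8\epsilon^2TP.\label{eq:beta}
\end{align}
The radius printed in \citet{chan} is the case $\kappa=1$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:noise} and~\ref{a:fun} hold. Take any $\kappa\ge1$ if $\epsilon=0$, and any $\kappa\ge2$ if $\epsilon>0$. Write $\deff=\max\{1,\dimE(\cF,\frac{B}{TP})\}$. With probability at least $1-\delta$,
\[
\cR(T,P)\le 3BP\deff+5\sqrt{\deff\,\beta\,TP},
\]
where $\beta=\beta_{T,1}$ for Parallel UCB and $\beta=\beta_{T,P}$ for Parallel Lazy UCB.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. Some comments follow.
\begin{itemize}
\item This is Theorem~1 of \citet{chan}, with explicit constants and with the correction justified in Section~\ref{sec:lb}. The convention $\deff\ge1$ is implicit there, since the bound would otherwise assert zero regret.
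\item The failure probability is $\delta$. The earlier confidence arguments intersect two events, which gives $2\delta$ \citep{rv14,ovr}.
\item The proof uses only differences of the form $f-\tf$. Hence $\deff$ may be replaced by the possibly smaller dimension defined with $\cF-\tf$ in place of $\cF-\cF$.
\item The counting step uses nothing about the nature of the actions. Applied to measures $\mu$ and maps $\mu\mapsto\mE_\mu[\phi]$, it gives the same count for the distributional eluder dimension of \citet{jin}, without the factor $6$ of \citet{chan}.
\end{itemize}

\begin{example}[Linear Models]
For linear functions on $\mathbb R^d$ with bounded parameters and actions, both $\deff$ and $\log N$ are $\tilde O(d)$ \citep{rv13}. Parallel UCB therefore has
\[
\cR(T,P)\le\tilde O\big(BPd+(Rd+B\sqrt d)\sqrt{TP}+\epsilon\sqrt d\,TP\big).
\]
\end{example}

\section{A Regret Lower Bound for the Uncorrected Radius}\label{sec:lb}

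The confidence argument of \citet{chan} arrives at $\frac14\|\hat f_t-\tf\|_{t,p}^2\le 8R^2\log(N/\delta)+\cdots$ and drops the factor $\frac14$ in its final line. It therefore corresponds to $\kappa=4$, a value that Theorem~\ref{thm:main} covers. Under misspecification, no argument can reach $\kappa=1$.

\begin{proposition}\label{prop:lb}
Let $\kappa=1$. For every $C\ge1$ there are $\delta\in(0,1)$ and an instance satisfying Assumptions~\ref{a:noise} and~\ref{a:fun}, with $P=1$, $\epsilon>0$ and i.i.d.\ Gaussian noise, on which both algorithms have
\[
\mathbb P\Big(\cR(T,1)>C\big(B\deff+\sqrt{\deff\,\beta_{T,1}T}\big)\Big)>C\delta .
\]
\end{proposition}

The proof is in Appendix~\ref{app:lb}, and Theorem~\ref{thm:main} does not rely on it. Passing from $\kappa=1$ to $\kappa=2$ at most doubles $\beta$, so the published rate is unchanged.

\section{Conclusions}

The general regret bound of \citet{chan} follows from a greedy coloring, an integral and an exponential supermartingale. The burn-in term has a direct explanation: at each scale, every pending query costs one extra color, and a color holds at most $\deff$ actions. We have not revisited their separate results for linear rewards. It would be interesting to know whether the smaller burn-in they obtain for rich context sets has an equally direct analogue for nonlinear classes.

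\appendix

\section{Proof of the Regret Upper Bound}\label{app:main}

We derive the theorem first, and then prove the two lemmas it uses.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $n=TP$ and $d=\deff$. We work on the event of Lemma~\ref{lem:conf}, on which $\tf\in\cC_i$ for every query $i$. Let $\Delta_i=\tf(\x_i^\star)-\tf(\x_i)$. Then $\Delta_i\le2B$ and $\cR(T,P)\le2\epsilon n+\sum_i\Delta_i$.

Let $I_s=\{i:\Delta_i>s\}$, and fix $s\ge\alpha$. For $i\in I_s$, the selection rule gives
\[
\sup_{f\in\cC_i}f(\x_i)\ge\tf(\x_i^\star)>\tf(\x_i)+s .
\]
So there is $f_i\in\cC_i$ such that $\phi_i=f_i-\tf$ has $\phi_i(\x_i)>s$. If $t$ is the round of query $i$, the triangle inequality through $\hat f_t$ gives $\|\phi_i\|_{t,1}^2\le4\beta$. At most $P-1$ queries precede $i$ in its own round, so
\begin{equation}\label{eq:trunc}
\sum_{j<i}\min\{\phi_i(\x_j)^2,s^2\}\le4\beta+(P-1)s^2<Ks^2,
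\qquad K=P+\lfloor4\beta/s^2\rfloor .
\end{equation}
Lemma~\ref{lem:color} now gives $|I_s|\le Kd\le Pd+4\beta d/s^2$. Since also $|I_s|\le n$ for every $s>0$,
\[
\sum_i\Delta_i\le\int_0^{2B}|I_s|\,\mathrm ds
\le n\alpha+2BPd+\int_0^\infty\min\Big\{n,\frac{4\beta d}{s^2}\Big\}\,\mathrm ds
=B+2BPd+4\sqrt{d\beta n}.
\]
Finally $B\le BPd$, and $2\epsilon n\le\sqrt{d\beta n}$ because $\beta\ge8\epsilon^2n$.
\end{proof}

\subsection{Bounding the Number of Large Errors}

\begin{lemma}\label{lem:color}
Let $s\ge\alpha$, let $K$ be a positive integer, and let $I$ be a set of queries. Suppose that for each $i\in I$ some $\phi_i\in\cF-\cF$ satisfies
\[
|\phi_i(\x_i)|>s\qquad\text{and}\qquad\sum_{j<i}\min\{\phi_i(\x_j)^2,s^2\}<Ks^2 .
\]
Then $|I|\le K\dimE(\cF,\alpha)$.
\end{lemma}

\begin{proof}
Color $I$ in increasing order with $K$ colors. Give $i$ a color whose current members $J$ minimize $\sum_{j\in J}\min\{\phi_i(\x_j)^2,s^2\}$. By averaging, this sum is less than $s^2$. Hence none of its terms was truncated, and $\sum_{j\in J}\phi_i(\x_j)^2<s^2$. So $\x_i$ is $s$-independent of the earlier actions of its color, and each color is used at most $\dimE(\cF,\alpha)$ times.
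\end{proof}

\subsection{Validating the Confidence Sets}

\begin{lemma}\label{lem:conf}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$ we have $\tf\in\cF_{t,p}$ for all $t\in[T]$ and $p\in[P]$.
\end{lemma}

\begin{proof}
An $R$-subgaussian variable $\xi$ satisfies, for $a\in\mathbb R$ and $b>0$,
\begin{equation}\label{eq:mgf}
\log\mE\, e^{a\xi+b|\xi|}\le\tfrac12R^2(|a|+b)^2+2Rb .
\end{equation}
Indeed, let $c=b+1/R$ and $\theta=b/c\le Rb$, so that $a\xi+b|\xi|=(1-\theta)a\xi+\theta(a\xi+c|\xi|)$. By H\"older's inequality and $e^{c|\xi|}\le e^{c\xi}+e^{-c\xi}$, the left side of \eqref{eq:mgf} is at most
\[
(1-\theta)\tfrac12R^2a^2+\theta\big(\tfrac12R^2(|a|+c)^2+\log2\big)
=\tfrac12R^2(|a|+b)^2+\tfrac12Rb+\theta\log2 .
\]

Fix an $\alpha$-cover of $\cF$ of size $N$, and put $\lambda=1/(2\kappa R^2)$. For $g$ in the cover, let $u_i=g(\x_i)-\tf(\x_i)$. Applying \eqref{eq:mgf} conditionally, with $a=\lambda u_i$ and $b=\lambda\alpha$, shows that
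\[
M_m(g)=\exp\bigg(\lambda\sum_{i\le m}\Big[u_i\xi_i+\alpha|\xi_i|-\frac{(|u_i|+\alpha)^2}{4\kappa}-2R\alpha\Big]\bigg)
\]
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $M_m(g)\le N/\delta$ for all $m$ and $g$. The rest of the proof is deterministic on this event.

Fix $t$, and put $m=(t-1)P$, $h=\hat f_t-\tf$ and $h_i=h(\x_i)$. Take $g$ within $\alpha$ of $\hat f_t$, so that $|h_i-u_i|\le\alpha$. Since $|h_i|\le2B$ and $\alpha\le B$,
\[
h_i\xi_i\le u_i\xi_i+\alpha|\xi_i|,
\qquad
(|u_i|+\alpha)^2\le(|h_i|+2\alpha)^2\le h_i^2+12B\alpha .
\]
The bound $M_m(g)\le N/\delta$ therefore gives
\begin{equation}\label{eq:noise}
\sum_{i\le m}h_i\xi_i\le\frac{\|h\|_{t,1}^2}{4\kappa}+2\kappa R^2\log(N/\delta)+\alpha m(3B+2R).
\end{equation}
The condition on $\kappa$ ensures that $2\epsilon|h_i|\le4\epsilon^2+(\frac12-\frac1{2\kappa})h_i^2$. This is trivial if $\epsilon=0$, and follows from $2\epsilon|h_i|\le4\epsilon^2+\frac14h_i^2$ if $\kappa\ge2$.

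The squared loss of $\hat f_t$ is at most that of $\tf$. Expanding the squares, and then using \eqref{eq:noise} and the last inequality, we get
\begin{align*}
\|h\|_{t,1}^2&\le2\sum_{i\le m}h_i\big(r_i-\tf(\x_i)\big)
\le2\sum_{i\le m}h_i\xi_i+2\epsilon\sum_{i\le m}|h_i|\\
&\le\tfrac12\|h\|_{t,1}^2+4\kappa R^2\log(N/\delta)+\alpha m(6B+4R)+4\epsilon^2m .
\end{align*}
Here $m(6B+4R)\le\eta_t$, because either $m=0$, or $t\ge2$ and $8\log(4(tP)^2/\delta)\ge8\log16>16$. Rearranging and comparing with \eqref{eq:beta} gives $\|h\|_{t,1}^2\le\beta_{t,1}$. Each pending action adds at most $4B^2$, so $\|h\|_{t,p}^2\le\beta_{t,p}$ for every $p$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lb}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Take $P=B=R=1$ and standard Gaussian noise. The two algorithms then coincide. For a large integer $\ell$, set
\[
T=2\ell^2,\qquad\delta=2e^{-\ell},\qquad\epsilon=\frac1{5\sqrt\ell},\qquad\gamma=\frac3{\sqrt\ell}.
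\]
There are three actions $\mathbf a,\mathbf b,\mathbf c$, and $\cF=\{\tf,g\}$. Listing values in that order, let
\[
\tf=(0,0,1),\qquad g=(\gamma,0,-1),\qquad\fstar=(\epsilon,0,1).
\]
The context is $\{\mathbf a\}$ in the first $\ell^2$ rounds and $\{\mathbf b,\mathbf c\}$ afterwards. We have $N=2$, and $\deff\le3$ because an independent sequence cannot repeat an action. With $\kappa=1$ and $\ell$ large,
\[
\beta_{T,1}=8\ell+O(\sqrt\ell)+\tfrac{16}{25}\ell<9\ell .
\]

The first $\ell^2$ rewards have mean $\epsilon+Z/\ell$, where $Z$ is standard Gaussian. The function $g$ is the unique least-squares fit to them when this mean exceeds $\gamma/2$, that is, when $Z>1.3\sqrt\ell$. This event has probability $e^{-(0.845+o(1))\ell}$, which exceeds $C\delta$ for large $\ell$.

On this event, at $t=\ell^2+1$ we have $\|g-\tf\|_{t,1}^2=\ell^2\gamma^2=9\ell>\beta_{T,1}$. The confidence set is therefore $\{g\}$, and the algorithm plays $\mathbf b$. Since $g(\mathbf b)=\tf(\mathbf b)$, this changes neither the difference of their losses nor their empirical distance. So $\mathbf b$ is played in every remaining round, and the regret is $\ell^2$. In contrast, $B\deff+\sqrt{\deff\beta_{T,1}T}=O(\ell^{3/2})$.
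\end{proof}

\begin{thebibliography}{99}

\bibitem[Chan et~al.(2021)]{chan}
J.~Chan, A.~Pacchiano, N.~Tripuraneni, Y.~S. Song, P.~Bartlett and M.~I. Jordan.
Parallelizing contextual bandits. arXiv:2105.10590, 2021.

\bibitem[Foster and Rakhlin(2023)]{fr}
D.~J. Foster and A.~Rakhlin.
Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

\bibitem[He et~al.(2024)]{he}
J.~He, H.~Zhong and Z.~Yang.
Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. arXiv:2404.12648, 2024.

\bibitem[Jin et~al.(2021)]{jin}
C.~Jin, Q.~Liu and S.~Miryoosefi.
Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. In \emph{NeurIPS}, 2021.

\bibitem[Levy et~al.(2024)]{levy}
O.~Levy, A.~Cassel, A.~Cohen and Y.~Mansour.
Eluder-based regret for stochastic contextual MDPs. In \emph{ICML}, 2024. arXiv:2211.14932.

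\bibitem[Osband and Van~Roy(2014)]{ovr}
I.~Osband and B.~Van~Roy.
Model-based reinforcement learning and the eluder dimension. In \emph{NIPS}, 2014. arXiv:1406.1853.

\bibitem[Ren et~al.(2021)]{ren}
T.~Ren, T.~Zhang, C.~Szepesv\'ari and B.~Dai.
A free lunch from the noise: Provable and practical exploration for representation learning. arXiv:2111.11485, 2021.

\bibitem[Russo and Van~Roy(2013)]{rv13}
D.~Russo and B.~Van~Roy.
Eluder dimension and the sample complexity of optimistic exploration. In \emph{NIPS}, 2013.

\bibitem[Russo and Van~Roy(2014)]{rv14}
D.~Russo and B.~Van~Roy.
Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[Tran et~al.(2026)]{tran}
N.~P. Tran, T.~H.~M. Huynh, T.~P. Le, V.-T. Nguyen, Q.~Nguyen and L.~Tran-Thanh.
Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933, 2026.

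\bibitem[Ville(1939)]{ville}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Widmer et~al.(2025)]{widmer}
L.~Widmer, J.~Huang and N.~He.
Steering no-regret agents in MFGs under model uncertainty. arXiv:2503.09309, 2025.

\bibitem[Zhong et~al.(2022)]{zhong}
H.~Zhong, W.~Xiong, S.~Zheng, L.~Wang, Z.~Wang, Z.~Yang and T.~Zhang.
GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962, 2022.

\end{thebibliography}

\end{document}
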